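# Learning modulo functions from positive examples is hard unless the modulus is a prime power

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed prime power $m$, linearization learns modulo $m$ functions in polynomial time from positive examples. We show that for every other $m$, starting with $m=6$, uniformly distributed positive examples of a single random modulo $m$ function are pseudorandom. The assumption is that circular learning with errors in dimension $d$ requires time $2^{d^\gamma}$ for some $\gamma>2/3$. This determines the fixed moduli for which random linear disequations can be solved in polynomial time. Under the same assumption, learning with rounding is hard with a constant modulus, such as 20, and any polynomial number of examples.

*Keywords:* Modulo functions; Linear disequations; Learning with rounding; Hardness of learning

## 1. Introduction

Fix an integer $m\ge2$ and write $Z_m$ for the integers modulo $m$. A vector $w\in Z_m^n$ defines the *modulo $m$ function*

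$$M_w(x)=\begin{cases}1&\text{if } w\cdot x\not\equiv0 \pmod m,\\ 0&\text{otherwise}\end{cases}$$

on $Z_m^n$. A positive example of $M_w$ is thus a linear disequation satisfied by $w$.

Answering a question of Chen and Homer [12], Bertoni, Cesa-Bianchi and Fiorino [6] learned conjunctions of modulo $p$ functions, for a prime $p$, with $n^{p-1}+1$ equivalence queries. They replace a disequation by the equation $(w\cdot x)^{p-1}\equiv1$, which is linear in the monomials of $x$. This method needs positive examples only. It reappeared in the quantum algorithm for hidden translation of Friedl et al. [17] and in the algorithm of Arora and Ge [3] for learning with bounded errors. It was extended to prime powers by Ivanyos [21]; see also [11].

For other moduli little is known. The set systems of Grolmusz [19] show that arbitrarily long conjunctions have superpolynomial VC dimension, but they give no such bound for short ones. Even for a single modulo 6 function and uniformly distributed positive examples, we know of neither a polynomial time algorithm nor a hardness proof.

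The failure of linearization has instead been used as a basis for cryptographic conjectures. Boneh et al. [9] proposed learning with rounding with a constant composite modulus as a weak pseudorandom function. Chen, Ji and Li [11] studied related candidates and left open whether, for constant moduli, they can be based on learning with errors (LWE). The reductions from LWE to learning with rounding in [4,7] need a modulus that grows with the number of examples, and [23] gives a barrier for reductions that convert examples one at a time.

In this paper we show that, for disequations, linearization already reaches every fixed modulus that any efficient algorithm can reach. We also prove hardness of learning with rounding for a wide range of constant moduli. Both results are conditional. They rest on a subexponential form of the circular LWE assumption used for fully homomorphic encryption.

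We work with random examples. Call $w\in Z_m^n$ *primitive* if its coordinates generate $Z_m$; all but an exponentially small fraction of vectors are primitive. Let $Y$ be a finite set of labels and $\chi$ a distribution on $Z_m\times Y$, both independent of $n$. For primitive $w$, the source $E(w,\chi)$ returns independent examples $(x,y)$. It draws $(z,y)$ from $\chi$, and then draws $x\in Z_m^n$ uniformly subject to $w\cdot x=z$. The source $E_n(\chi)$ chooses a uniform primitive $w$ once and then behaves as $E(w,\chi)$. Positive examples of $M_w$ correspond to a single label and $z$ uniform on $Z_m\setminus\{0\}$.

For $\beta>1$, two families of sources are *$\beta$-indistinguishable* if no probabilistic algorithm running in time $2^{O(\log^\beta n)}$ distinguishes them with advantage $2^{-O(\log^\beta n)}$ for infinitely many $n$. This relation is transitive. We call $E_n(\chi)$ *$\beta$-pseudorandom* if it is $\beta$-indistinguishable from the source with the same label distribution in which $x$ is uniform and independent of $y$. Logarithms are to base 2, and distances between distributions are total variation distances.

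## 2. Main result

The positive side is known.

**Theorem 1** (see [17,21]). *If $m$ is a fixed prime power, then $M_w$ can be identified with high probability, in time polynomial in $n$, from uniformly distributed positive examples.*

We now state the assumption. Let $L=2^\ell$ with $d^3\le L\le d^{O(1)}$. Let $s\in Z_L^d$ be a secret, and let $k=(k_1,\dots,k_t)$ be its $t=d\ell$ binary digits. An *LWE sample* is a row vector $(a,\,a\cdot s+e)\in Z_L^{d+1}$, where $a$ is uniform and $e$ is an independent integer error with $|e|\le L/d^3$.

Put $h=(d+1)\ell$. For $c\in Z_L^{d+1}$ let $\mathrm{bin}(c)\in\{0,1\}^h$ be the row of its binary digits, and let $G$ be the $h\times(d+1)$ matrix with $\mathrm{bin}(c)G=c$ for all $c$. The *public key* consists of the matrices

$$A_0,\qquad C_j=A_j+k_jG\quad(j=1,\dots,t),$$

where $A_0$ has $2h$ rows, each other $A_j$ has $h$ rows, and all these rows are independent LWE samples. Thus $C_j$ encrypts the $j$th bit of the secret in the scheme of Gentry, Sahai and Waters [18]. A *uniform key* consists of uniformly random matrices of the same sizes.

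**Assumption 2** (circular LWE with exponent $\gamma$). *For some choice of $L$ and of the distributions of $s$ and $e$ as above, every probabilistic algorithm running in time $2^{d^\gamma}$ distinguishes the public key from a uniform key with advantage at most $1/2$, for all large $d$.*

Assumptions of this kind are discussed in [20,22]. They are not known to follow from ordinary LWE. For a uniform secret and truncated Gaussian errors of width at least $\sqrt d$, the best known attacks take time $2^{\Omega(d)}$.

Suppose that $q_1,q_2>1$ are powers of distinct primes $p_1,p_2$, and that both divide $m$. Put

$$Q=q_1q_2,\qquad \sigma=q_1+q_2,\qquad g=m/Q,\qquad H=gZ_m .$$

A *run* is a set $\{z,z+g,\dots,z+(\sigma-1)g\}\subseteq Z_m$. A subset of $Z_m$ is *thick* if it is a union of runs and meets every coset of $H$. For a distribution $\chi$ and a label $y$, let $S_y=\{z:\chi(z,y)>0\}$.

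**Theorem 3.** *Suppose that Assumption 2 holds with $2/3<\gamma<1$, and let $1<\beta<4\gamma/(2+\gamma)$. If $S_y$ is thick for every $y\in Y$, then $E_n(\chi)$ is $\beta$-pseudorandom.*

Since $\sigma\le Q-1$, the set $Z_m\setminus\{0\}$ is always thick. This gives the following.

**Corollary 4.** *Suppose that Assumption 2 holds for some $\gamma>2/3$. Then modulo $m$ functions are learnable in polynomial time from uniformly distributed positive examples if and only if $m$ is a prime power. For every other $m$, no polynomial time algorithm finds with probability $2/3$ a circuit that differs from $M_w$ on at most a fraction $1/(4m)$ of $Z_m^n$.*

The proof uses linearization to build hard instances. The target $w$ will consist essentially of the low-degree monomials in $k$. To produce an example, we take a random vector $r$ and homomorphically encrypt the amount by which $w\cdot r$ misses a desired value. We then add to $r$ the coefficients of a low-degree polynomial in $k$ that decrypts this amount.

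Such a polynomial makes errors far too often for them to be ignored. The main step, Lemma 9, shows that with two primes its errors can be confined to a run. A suitable mixture of desired values then reproduces $\chi$.

We need two number-theoretic tools. The first is standard. Its use for two primes at once goes back to Barrington, Beigel and Rudich [5].

**Lemma 5.** *Let $P$ be a power of a prime $p$, let $f:\mathbb Z\to Z_{p^a}$ have period $P$, and let $u_0,\dots,u_t$ be integers. Then $f(u_0+\sum_j u_jK_j)$, as a function of $K\in\{0,1\}^t$, is a multilinear polynomial over $Z_{p^a}$ of degree less than $aP$.*

**Proof.** We may assume that all $u_j\ge0$. Let $\tau$ be the shift, $(\tau f)(u)=f(u+1)$. The coefficient of $\prod_{j\in I}K_j$ is the value of $\prod_{j\in I}(\tau^{u_j}-1)f$ at $u_0$, and each factor is divisible by $\tau-1$. Since $(\tau-1)^P\equiv\tau^P-1 \pmod p$, the operator $(\tau-1)^P$ acts on functions of period $P$ as $p$ times an integer polynomial in $\tau$. Hence $(\tau-1)^{aP}f=0$. □

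The second is a special case of Ridout's $p$-adic form of Roth's theorem. Here $|\cdot|_p$ is the $p$-adic absolute value.

**Lemma 6** (see [24] and [8, Section 6.2]). *For distinct primes $p_1,p_2$ and $\varepsilon>0$ there is $c_0>0$ such that all distinct positive integers $A,B$ satisfy*

$$|A-B|\;|A|_{p_1}\,|B|_{p_2}\ \ge\ c_0\max(A,B)^{-1-\varepsilon}.$$

This is usually stated for coprime $A,B$. Multiplying both by a common factor does not decrease the left side or increase the right side.

We fix the parameters for the rest of the section. By a small change we may take $\gamma$ and $\beta$ rational. Choose a rational $\varepsilon>0$ so small that

$$\alpha=\frac{2+\gamma}{4}+3\varepsilon\qquad\text{satisfies}\qquad \beta(\alpha+\varepsilon)<\gamma. \tag{1}$$

Let $P_1,P_2$ be the least powers of $p_1,p_2$ that are at least $d^\alpha$, and put

$$\delta_1=d^{-1/2-\varepsilon},\qquad \delta_2=d^{-(1+\gamma)/2-\varepsilon}.$$

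Then $P_1P_2\delta_1\delta_2\ge d^{4\varepsilon}$. Throughout, $d$ is sufficiently large.

**Lemma 7.** *The lattice $\Lambda=\{(u/P_1,\,v/P_2):u,v\in\mathbb Z\}$ has two linearly independent vectors in the parallelogram*

$$\mathcal B=\{(x_1,x_2):\ |x_1|\le\delta_1,\ |x_1+x_2|\le\delta_2\}.$$

**Proof.** Let $\nu_1\le\nu_2$ be the successive minima of $\Lambda$ with respect to $\mathcal B$. Minkowski's second theorem gives $\nu_1\nu_2\le1/(P_1P_2\delta_1\delta_2)$. If $\nu_2>1$, a vector attaining $\nu_1$ therefore gives $(u,v)\ne(0,0)$ with

$$|u|P_2<1/\delta_2,\qquad |uP_2+vP_1|<1/\delta_1 .$$

As $1/\delta_1<\min(P_1,P_2)$, the integers $u,v$ are nonzero and have opposite signs. Put $A=|v|P_1$ and $B=|u|P_2$. Then $|A-B|<1/\delta_1$ and $A,B\le2/\delta_2\le d^2$. Also $A\ne B$, since a common value would be a multiple of $P_1P_2>2/\delta_2$. Lemma 6 now yields

$$|A-B|\ge c_0P_1P_2(2/\delta_2)^{-1-\varepsilon}\ge \frac{c_0}{2}\,\frac{d^{2\varepsilon}}{\delta_1}>\frac1{\delta_1},$$

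a contradiction. □

The two vectors can be found by exhaustive search in time polynomial in $d$.

A *ciphertext* is a vector $c=(a,b)\in Z_L^d\times Z_L$. Its *phase* is $\langle c\rangle=(b-a\cdot s)/L\in\mathbb R/\mathbb Z$. It *encodes* $\mu\in Z_Q$ if its phase is at distance less than $1/(2Q)$ from $\mu/Q$. Expanding $s$ in binary gives

$$L\langle c\rangle\equiv u_0+\sum_{j=1}^t u_jk_j \pmod L, \tag{2}$$

where the integers $u_j$ are computable from $c$. Put $\eta=th/d^3+1/L=O(\ell^2/d)$.

The next lemma collects known facts on homomorphic encryption. Part (a) is bootstrapping in the style of [1,13], and part (b) uses the sanitization method of Ducas and Stehlé [16]. We prove the form that we need.

**Lemma 8.** *Given the public key, the following can be done.*

(a) *From a ciphertext $c$ and the table of a rational-valued function $f$ on the $L$ possible phases, compute in time $d^{O(1)}$ a ciphertext with phase within $\eta$ of $f(\langle c\rangle)$.*

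(b) *From a multilinear polynomial $\phi$ over $Z_Q$ in $t$ variables with at most $N$ monomials, compute in time $Nd^{O(1)}$ a random ciphertext $\mathrm{Enc}(\phi)$ that encodes $\phi(k)$.*

*With probability $1-o(1)$ over the secret and the public key, the laws of $\mathrm{Enc}(\phi)$ and $\mathrm{Enc}(\phi')$ are within $2^{-d}$ whenever $\phi(k)=\phi'(k)$. If the algorithm is run with a uniform key, then with probability $1-o(1)$ over that key these laws are within $2^{-d}$ for all $\phi,\phi'$.*

**Proof.** Since $\mathrm{bin}(c)C_j=k_jc+\mathrm{bin}(c)A_j$, its phase is within $h/d^3$ of $k_j\langle c\rangle$.

For (a), take the $u_j$ from (2). For all $z\in Z_L$ and $j=t,\dots,1$ compute

$$v_{t,z}=(0,\lfloor Lf(z/L)\rfloor),\qquad v_{j-1,z}=v_{j,z}+\mathrm{bin}(v_{j,z+u_j}-v_{j,z})\,C_j .$$

The phase of $v_{j-1,z}$ is within $h/d^3$ of that of $v_{j,z+u_jk_j}$. Hence $v_{0,u_0}$ is as required. When $f$ rounds to the nearest multiple of $1/Q$, we call this operation *refreshing*.

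For (b), consider a monomial $\phi_I\prod_{j\in I}K_j$. Start from $(0,\lfloor L\phi_I/Q\rfloor)$ and apply $c\mapsto\mathrm{bin}(c)C_j$ for each $j\in I$. This encodes the value of the monomial at $k$ with phase error at most $\eta$. Add these ciphertexts one at a time, refreshing after each addition, to obtain an encoding of $\phi(k)$.

Then repeat the following step $d$ times. Refresh the ciphertext and add $\xi A_0+(0,e')$, where $\xi$ is uniform in $\{0,1\}^{2h}$ and $e'$ is a uniform integer with $|e'|\le L/\sqrt d$. The phase error after a step is $o(1)$, so the encoded value is preserved.

Write $A_0=(A,\,As+e)$. The maps $\xi\mapsto\xi A$ form a universal hash family, and $\xi\cdot e \bmod L$ takes at most $L$ values. By the leftover hash lemma [15], replacing $\xi A$ by an independent uniform vector changes the law of $(\xi A,\xi\cdot e)$ by at most $\sqrt{L^{d+1}2^{-2h}}=2^{-h/2}$ on average over $A$. With probability $1-o(1)$ this distance is at most $1/8$. Fix such a key.

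A ciphertext is determined by its first $d$ coordinates and its phase. Two refreshed encodings of the same value have phases within $2\eta$. After the addition, their laws are therefore within $2/8+O(\eta\sqrt d)\le1/2$. So one step, viewed as a Markov kernel on the encodings of a given value, contracts distances by a factor of 2. After $d$ steps the distance is at most $2^{-d}$.

For a uniform key, the same lemma shows that with probability $1-o(1)$ the law of $\xi A_0$ is within $1/8$ of uniform. The contraction then holds on the set of all ciphertexts. □

In either case, call a key *good* if it has the property stated in the lemma.

We come to the main step. It combines modulus switching [10] with separate rounding of two additive shares [14]. Here the shares have coprime denominators, so each can be rounded by a polynomial of low degree. Lemma 7 lets us make their sum much more accurate than either share.

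**Lemma 9.** *Let $0\le i<\sigma$ be an integer. There are $D=O(d^\alpha)$ and a randomized algorithm, running in time $t^{O(D)}$, that takes the public key and a ciphertext $c$ and returns a multilinear polynomial $F$ over $Z_Q$ of degree at most $D$. If $c$ encodes $\mu$, then*

$$\Pr[F(k)\ne\mu]=o(1),\qquad \Pr\big[F(k)-\mu\notin\{i-\sigma+1,\dots,i\}\big]\le2^{-d^\gamma}.$$

*Both bounds are uniform in the secret, the public key and $c$.*

**Proof.** Fix rationals $\omega_1\in[\frac14,q_2-\frac14]$ and $\omega_2\in[\frac14,q_1-\frac14]$ with $\omega_1+\omega_2=i+\frac12$. Write $\mu\equiv q_2\mu_1+q_1\mu_2\pmod Q$ with $\mu_1\in Z_{q_1}$ and $\mu_2\in Z_{q_2}$, and set

$$\theta_1=\frac{\mu_1}{q_1}+\frac{\omega_1}{Q},\qquad \theta_2=\frac{\mu_2}{q_2}+\frac{\omega_2}{Q}.$$

Then $\theta_1+\theta_2\equiv(\mu+i+\frac12)/Q \pmod 1$. Both $\theta_1$ and $\theta_2$ are known functions of $\langle c\rangle$. By Lemma 8(a) we can compute ciphertexts $c_1,c_2$ with phases within $\eta$ of them. Putting $k_0=1$, we obtain from (2) rational points $y_0,\dots,y_t$ in the plane with

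$$(\langle c_1\rangle,\langle c_2\rangle)\equiv\sum_{j=0}^tk_jy_j \pmod{\mathbb Z^2}.$$

Express each $y_j$ in the basis given by Lemma 7. Round each coefficient up or down independently at random, preserving its expectation. This gives points $y_j'\in\Lambda$ such that the errors $y_j'-y_j$ are independent, have mean zero and lie in $2\mathcal B$. For $K\in\{0,1\}^t$ define

$$(X_1,X_2)=y_0'+\sum_{j=1}^tK_jy_j',\qquad F(K)=q_2\lfloor q_1X_1\rfloor+q_1\lfloor q_2X_2\rfloor \bmod Q .$$

The residue $\lfloor q_1X_1\rfloor \bmod q_1$ is a function of period $P_1$ of the integer affine form $P_1X_1$. By Lemma 5 it is a polynomial over $Z_{q_1}$ of degree $O(P_1)$. Multiplication by $q_2$ turns it into a polynomial over $Z_Q$. The second term is treated in the same way. So $F$ has degree at most $D=O(d^\alpha)$, and its coefficients are found by interpolation on the points of weight at most $D$.

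Now take $K=k$. Each coordinate of $y_j'-y_j$ is at most $4\delta_1$ in absolute value, while the sum of its two coordinates is at most $2\delta_2$ in absolute value. We apply Hoeffding's inequality twice, recalling that $\eta=o(1)$.

First, except with probability $\exp(-\Omega(1/(t\delta_1^2)))=o(1)$, the numbers $X_1$ and $X_2$ are at distance less than $1/(4Q)$ from $\theta_1$ and $\theta_2$ modulo 1. By the choice of $\omega_1,\omega_2$, the two integer parts are then congruent to $\mu_1$ and $\mu_2$. Hence $F(k)=\mu$.

Second, except with probability

$$\exp(-\Omega(1/(t\delta_2^2)))=\exp(-\Omega(d^{\gamma+2\varepsilon}/\ell))\le2^{-d^\gamma},$$

the number $Q(X_1+X_2)$ lies in the open interval $(\mu+i,\ \mu+i+1)$ modulo $Q$. With braces denoting fractional parts,

$$F(k)\equiv Q(X_1+X_2)-q_2\{q_1X_1\}-q_1\{q_2X_2\} \pmod Q.$$

The amount subtracted lies in $[0,\sigma)$. So $F(k)$ is congruent to an integer in the open interval $(\mu+i-\sigma,\ \mu+i+1)$. □

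Let $\chi^H$ be the law of $(z+u,y)$, where $(z,y)$ is drawn from $\chi$ and $u$ is independent and uniform in $H$.

**Lemma 10.** *Under Assumption 2, if every $S_y$ is a union of runs, then $E_n(\chi)$ and $E_n(\chi^H)$ are $\beta$-indistinguishable.*

**Proof.** Suppose that an algorithm $\mathcal A$ runs in time $T=2^{O(\log^\beta n)}$ and has advantage at least $1/T$ for infinitely many $n$. We may assume that $T\ge n$ is an easily computed integer. Associate with $n$ the dimension

$$d=\big\lceil(\log n)^{1/(\alpha+\varepsilon)}\big\rceil .$$

By (1), $\log T=o(d^\gamma)$.

Let $\lambda(k)$ list the values at $k$ of all $N$ multilinear monomials of degree at most $D$, including the constant 1. Since $\log N=O(d^\alpha\log d)=o(\log n)$, we can form the primitive vector

$$w_0=(1,\ g\lambda(k),\ 0,\dots,0)\in Z_m^n .$$

We index its first coordinate by 0, and the next $N$ by the sets $I\subseteq\{1,\dots,t\}$ with $|I|\le D$.

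*Producing examples.* Let $\Sigma$ be the support of $\chi$. For each $(z,y)\in\Sigma$ fix $0\le i<\sigma$ such that the run $z+g\{i-\sigma+1,\dots,i\}$ lies in $S_y$. The procedure $\mathcal S_{z,y}$ uses only the public key and works as follows.

1. Choose $r\in Z_m^n$ uniformly subject to $r_0\in z+H$.
2. Compute $c=\mathrm{Enc}(\phi_r)$, where
$$\phi_r(K)=\frac{z-r_0}{g}-\sum_{|I|\le D}r_I\prod_{j\in I}K_j \bmod Q .$$
3. Apply Lemma 9 to $c$ and $i$, obtaining a polynomial $F$ with coefficients $F_I\in\{0,\dots,Q-1\}$.
4. Return $(x,y)$, where $x=r+(0,(F_I)_I,0,\dots,0)$.

By construction,

$$w_0\cdot r=z-g\,\phi_r(k),\qquad w_0\cdot x=z+g\,(F(k)-\phi_r(k)). \tag{3}$$

Fix a secret and a good public key. For the analysis, replace $c$ by an encryption of the constant polynomial $\phi_r(k)$. This changes the output law by at most $2^{-d}$, and now $F$ depends on $r$ only through $w_0\cdot r$.

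Every vector $r'$ with $w_0\cdot r'\in z+H$ satisfies the restriction in step 1. Hence, conditionally on $w_0\cdot r$ and $F$, the vector $r$ is uniform on a whole level set of the linear form $w_0$. So is its translate $x$.

By (3) and Lemma 9, $w_0\cdot x$ equals $z$ with probability $1-o(1)$, and leaves $S_y$ with probability at most $2^{-d^\gamma}$. Thus the output of $\mathcal S_{z,y}$ is within $O(2^{-d^\gamma})$ of an example from $E(w_0,\chi_{z,y})$, for some distribution $\chi_{z,y}$ that is supported on $\Sigma$ and gives mass $1-o(1)$ to $(z,y)$.

*Matching the distribution.* Let $W$ be the $\Sigma\times\Sigma$ stochastic matrix with rows $\chi_{z,y}$. Its size is constant and it is within $o(1)$ of the identity. Hence $\pi^*=\chi W^{-1}$ is within $o(1)$ of $\chi$. Its entries are therefore positive, and they sum to 1 because $W$ is stochastic.

For a distribution $\pi$ on $\Sigma$, let $\mathcal S_\pi$ draw $(z,y)$ from $\pi$ and run $\mathcal S_{z,y}$. An output of $\mathcal S_{\pi^*}$ is within $O(2^{-d^\gamma})$ of an example from $E(w_0,\chi)$. The vector $\pi^*$ depends on the secret, but we can afford to try all approximations to it.

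*The test.* Given $n$ and $\pi$, consider two experiments. Each chooses one uniform invertible $n\times n$ matrix $U$ over $Z_m$ and runs $\mathcal A$. Every request for an example is answered from a fresh output $(x,y)$ of $\mathcal S_\pi$. The first experiment supplies $(Ux,y)$. The second supplies $(U(x+v),y)$, with a fresh uniform $v\in H^n$.

On a key of dimension $d$, go through all $n$ associated with $d$ and all $\pi$ whose entries are multiples of $T^{-3}$. Estimate both acceptance probabilities to within $1/(10T)$, using $O(T^2d)$ runs, so that each estimate fails with probability at most $2^{-d}$. Accept if some pair of estimates differs by more than $1/(2T)$. The total time is $2^{o(d^\gamma)}$, and with probability $1-o(1)$ all the estimates are accurate.

Suppose that the key is a good public key and that $\mathcal A$ has advantage at least $1/T$ at $n$. One of the tested $\pi$ is within $O(T^{-3})$ of $\pi^*$. Adding $v$ turns $E(w_0,\chi)$ into $E(w_0,\chi^H)$. Applying $U$ replaces $w_0$ by a uniform primitive vector, since the invertible matrices act transitively on primitive vectors. As $\mathcal A$ reads at most $T$ examples, the two experiments simulate $E_n(\chi)$ and $E_n(\chi^H)$ to within $o(1/T)$. So the test accepts with probability $1-o(1)$.

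Suppose instead that the key is a good uniform key. Up to distance $2^{-d}$ we may replace $c$ by $\mathrm{Enc}(0)$, which makes $F$ independent of $r$. Then $x$ is uniform subject to $x_0\in z+H$, and adding $v$ does not change its law. For every $n$ and $\pi$, the acceptance probabilities differ by $O(T2^{-d})$. So the test rejects with probability $1-o(1)$.

Keys of either kind are good with probability $1-o(1)$. The test therefore has advantage $1-o(1)$ for infinitely many $d$, contrary to Assumption 2. □

**Proof of Theorem 3.** By Lemma 10 we may replace $\chi$ by $\chi^H$. Since every $S_y$ meets every coset of $H$, the support of $\chi^H$ is all of $Z_m\times Y$. For a distribution with full support, Lemma 10 applies with any pair of coprime prime power divisors of $m$.

Apply it in turn to every pair of distinct maximal prime power divisors. The corresponding subgroups generate $Z_m$. After this constant number of steps, $z$ is uniform and independent of $y$, and hence so is $x$. □

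**Proof of Corollary 4.** Prime powers are covered by Theorem 1. For any other $m$, Theorem 3 shows that the positive examples of $M_w$, for a random primitive $w$, are indistinguishable from uniform points.

A circuit with error at most $1/(4m)$ accepts a fresh positive example with probability at least $1-1/(2m)$. It accepts a uniform point with probability at most $1-3/(4m)$. If the examples are themselves uniform, these two probabilities coincide for every circuit. Running the learner and estimating both probabilities would therefore distinguish the two sources. □

Theorem 3 restricts only the support of $\chi$. It thus covers the disequations with $\chi(z)$ proportional to $\sin^2(\pi z/m)$ that arise from Fourier sampling in [17,21]. Also, since $w_0$ has first coordinate 1, the same proof works when the target is uniform among vectors with first coordinate 1: let $U$ add a uniform linear combination of the other coordinates to $x_0$. With a single label, this is the usual form of LWE with modulus $m$ and error distribution $\chi$.

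## 3. Learning with rounding

Theorem 3 also applies to labelled examples with uniform inputs and no noise. For $2\le R<m$, *learning with rounding* [4] concerns the functions

$$f_w(x)=\Big\lfloor \frac Rm\,(w\cdot x \bmod m)\Big\rfloor .$$

**Corollary 11.** *Let $\gamma,\beta$ be as in Theorem 3, and suppose that Assumption 2 holds. Let $m$ have coprime prime power divisors $q_1,q_2$ with*

$$\frac1{q_1}+\frac1{q_2}\le\frac1R .$$

*Then, for uniform $w$, the examples $(x,f_w(x))$ with uniform $x$ are $\beta$-pseudorandom. In particular, if $R$ divides $m$, then $f_w$ is a weak pseudorandom function. For $R=2$ this holds for every multiple of 4 other than 12 and the powers of 2.*

**Proof.** We may assume that $w$ is primitive. An interval of at least $\sigma g=m/q_1+m/q_2$ consecutive residues meets each coset of $H$ in at least $\sigma$ consecutive terms, so it is thick. The residues with a given label form an interval of at least $\lfloor m/R\rfloor\ge\sigma g$ elements. Theorem 3 applies.

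For the last statement, take $q_1=4$ if $m$ has an odd prime power divisor $q_2\ge5$. In the remaining cases 24 divides $m$, and we take $q_1=8$ and $q_2=3$. □

When $R$ is coprime to $m$, the same condition gives pseudorandomness for the alternating-moduli functions $(w\cdot x \bmod m)\bmod R$ studied in [11]. Indeed, multiplication by $R^{-1}$ modulo $m$ turns each label class into an interval of at least $\lfloor m/R\rfloor$ residues.

Corollary 11 also bears directly on the class studied in [6]. For $m=20$ and $R=2$,

$$1-f_w(x)=\bigwedge_{j=10}^{19}M_{(w,-j)}(x,1).$$

So a conjunction of ten modulo 20 functions cannot be predicted in polynomial time with any inverse polynomial advantage, even when $w$ and $x$ are uniform. By the simulation in [2], it cannot be learned in polynomial time with equivalence queries either, whatever efficiently evaluable hypotheses are used.

For a modulus with two prime factors, the length of a run is within a factor of two of the best possible.

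**Corollary 12.** *Let $m=q_1q_2$ with $q_1>q_2$, and let $\chi$ be uniform on $b$ consecutive residues, with a single label. If $b<q_1$, then $E_n(\chi)$ can be distinguished from uniform in polynomial time. If $b\ge q_1+q_2$, then under the assumption of Theorem 3 it is $\beta$-pseudorandom.*

**Proof.** The second statement follows from Theorem 3. The first is the linearization argument of [3,6,11,21]. The value $w\cdot x$ avoids some residue $z$ modulo $q_1$. By Lemma 5, the indicator of $w\cdot x\equiv z \pmod{q_1}$ is a polynomial over $Z_{p_1}$, of degree less than $q_1$, in the binary digits of $x$.

Map each point to the vector of its $N'=n^{O(1)}$ monomials of such degree. Test whether the image of a fresh uniform point lies outside the span of the images of $2q_1N'$ examples. For $E_n(\chi)$ this happens with probability at least $1/q_1$. For uniform examples it happens with probability less than $1/(2q_1)$, by symmetry, since at most $N'$ vectors in a list lie outside the span of the others. □

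The range $q_1\le b<q_1+q_2$ remains open. It includes rounding from modulus 6 to modulus 2, the smallest instance proposed in [9]. We also do not know whether ordinary LWE can replace Assumption 2. Finally, as in the reductions of [25,26], the dimension grows subexponentially. Our lower bounds are therefore quasi-polynomial, well short of the security conjectured for these problems.
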